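# The Limit Law of the Uniform Error in Kernel Derivative Approximation with Random Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier features (RFF) approximate a shift-invariant kernel together with its derivatives. The published guarantees for the uniform error on derivatives are upper bounds, and the sharpest of them need exponential-type tails of the spectral measure. We determine the distribution of this error on large domains. For derivatives of any order, under one moment condition and a logarithmic decay condition on the kernel, we prove matching upper and lower bounds on the probability that the error exceeds a threshold computed from the sampled frequencies. With $m$ features and a regular domain of volume $V$, the error centered at this threshold has Gumbel fluctuations of size $(m\ln V)^{-1/2}$, throughout the range $V\to\infty$, $\ln V=o(m)$. With a deterministic centering there is a phase transition to Gaussian fluctuations. It occurs at $\ln V\asymp\sqrt m$ for derivatives of the Gaussian kernel, and can occur earlier for Matérn kernels.

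## 1 INTRODUCTION

When the loss of a kernel method involves derivatives of the unknown function, the resulting finite-dimensional problem is written in terms of the kernel derivatives $\partial^{\mathbf p,\mathbf q}k$ [18]. Random Fourier features [12] make such problems cheaper by replacing the spectral measure of $k$ with $m$ samples from it. The cost of this replacement is usually measured by the largest error over a compact set $S\subset\mathbb R^d$, whose diameter we denote by $|S|$. The following is known about it.

- **Kernel values.** The first bounds [12, 15] were improved to the rate $\sqrt{\ln|S|/m}$ in [14]. The resulting consistency range $\ln|S|=o(m)$ cannot be enlarged in general [5].
- **Kernel derivatives.** Szabó and Sriperumbudur [16] proved that, with probability at least $1-2e^{-t}$, the error is at most of order $\sqrt{d\ln|S|/m}+\sqrt{t/m}+t/m$. They assume a Bernstein condition, which fails for third derivatives of the Gaussian kernel, and they ask what the trade-offs of relaxing it are. Chamakh, Gobet and Szabó [3] covered all derivative orders for spectral measures with a finite exponential-type Orlicz norm. Under polynomial moments, results on empirical characteristic functions [10, 1] give the rate $m^{-1/2}(\ln|S|)^{1/2+\delta}$.
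- **Distribution of the error.** Yao, Erichson and Lopes [17] showed that a bootstrap estimates the error quantiles for kernel values on $N$ points when $\ln N=o(m^{1/5})$. Gumbel laws are classical for Gaussian fields [7, 11], and have been used for the closely related peak sidelobe of random antenna arrays [6]. Tail approximations for asymptotically Gaussian fields are developed in [4, 9].

Our **contribution** is to replace the upper bound of [16] by an asymptotic equality for the exceedance probability, with no Bernstein or Orlicz condition. On a regular domain whose difference set has volume $e^L$, our theorem gives

$$\text{uniform error}=U+\frac{\sigma}{2\sqrt{mL}}\times(\text{an asymptotically standard Gumbel variable}),$$

where $\sigma$ is a moment of the spectral measure and $U$ is an explicit function of the sampled frequencies. This holds whenever $L\to\infty$ and $L=o(m)$, including regimes in which the Gaussian limit field predicts the wrong fluctuations. It provides error bounds with asymptotically exact coverage and without resampling. To our knowledge, no limit law on this whole range was available even for kernel values.

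Section 2 sets up the problem. Section 3 states the theorem and its consequences, and Section 4 proves them.

## 2 PROBLEM FORMULATION

**Notations:** For a vector, $|\cdot|$ is the Euclidean norm. For a multi-index $\mathbf r\in\mathbb N^d$, $|\mathbf r|=\sum_ir_i$ and $\omega^{\mathbf r}=\prod_i\omega_i^{r_i}$. We write $\Lambda f=\int f\,d\Lambda$ and $\Lambda[f;A]=\Lambda(f1_A)$. The difference set of $S$ is $S_\Delta=S-S$. A *lattice cube* is a set $j+[0,1]^d$ with $j\in\mathbb Z^d$. Let $N_-(S)$ count the lattice cubes contained in $S_\Delta$, and $N_+(S)$ those that meet it, so that

$$N_-(S)\le\operatorname{vol}(S_\Delta)\le N_+(S)\le(2|S|+2)^d .$$

Convergence in distribution is written $\Rightarrow$, and $\mathsf G$ is a Gumbel variable: $\mathbb P(\mathsf G\le t)=\exp(-e^{-t})$.

Let $k(x,y)=\tilde k(x-y)$ be a continuous real kernel on $\mathbb R^d$ with $\tilde k(0)=1$. Bochner's theorem gives a symmetric probability measure $\Lambda$ with $\tilde k(z)=\Lambda[\cos(\omega^Tz)]$. Fix $\mathbf p,\mathbf q\in\mathbb N^d$ and put $\mathbf r=\mathbf p+\mathbf q$ and $a(\omega)=\omega^{\mathbf r}$. Under the moment condition below,

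$$\partial^{\mathbf p,\mathbf q}k(x,y)=(-1)^{|\mathbf q|}\Lambda\big[a\cos\big(\omega^T(x-y)+\pi|\mathbf r|/2\big)\big].$$

The RFF estimator replaces $\Lambda$ by the empirical measure $\Lambda_m$ of an i.i.d. sample $\omega_1,\dots,\omega_m$. Its uniform error on $S\times S$ is

$$\mathcal E_m(S)=\max_{z\in S_\Delta}\big|(\Lambda_m-\Lambda)\big[a\cos(\omega^Tz+\pi|\mathbf r|/2)\big]\big|.$$

Our **goal** is the distribution of $\mathcal E_m(S)$ for large $S$. It is expressed through $a_j=a(\omega_j)$ and

$$\sigma^2=\Lambda a^2,\qquad \hat\sigma^2=\Lambda_ma^2,\qquad \Sigma=\frac{\Lambda[a^2\omega\omega^T]}{\sigma^2},\qquad \rho(z)=\frac{\Lambda[a^2e^{i\omega^Tz}]}{\sigma^2}=\frac{\partial^{2\mathbf r}\tilde k(z)}{\partial^{2\mathbf r}\tilde k(0)} .$$

In the notation of [16], $\sigma=\sigma_{\mathbf p,\mathbf q}$ and $\operatorname{tr}\Sigma=C_{\mathbf p,\mathbf q}^2$.

## 3 MAIN RESULT

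We make two assumptions.

- **(A1)** $\sigma>0$ and $\Lambda[a^2|\omega|^2]<\infty$.
- **(A2)** For every $A>0$, $\rho(z)(\ln|z|)^A\to0$ as $|z|\to\infty$.

Let $I_0(t)=\frac1{2\pi}\int_0^{2\pi}e^{t\cos\theta}d\theta$ be the modified Bessel function, and put $\psi=\ln I_0$ and $\eta(t)=t\psi'(t)-\psi(t)$. The map $\lambda\mapsto\Lambda\eta(\lambda a)$ is continuous and increases strictly from $0$. For $h/m$ small enough we can therefore define $\lambda>0$, the threshold $U(h)$ and the intensity $\mu_h$ by

$$m\,\Lambda\eta(\lambda a)=h,\qquad U(h)=\frac{h+\sum_{j=1}^m\psi(\lambda a_j)}{m\lambda},\qquad \mu_h=\frac{\sqrt{\det\Sigma}}{2\pi^{(d+1)/2}}\,h^{(d-1)/2}e^{-h}.\tag{1}$$

**Theorem (Exceedance probability of the uniform error).** *Assume (A1) and (A2). For every $\varepsilon\in(0,\frac12)$ there is $\kappa=\kappa(k,\mathbf r,\varepsilon)$ such that, for all $m$ and $h$ with $\kappa\le h\le m/\kappa$ and every nonempty compact $S\subset\mathbb R^d$,*

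$$\begin{aligned}\mathbb P\big(\mathcal E_m(S)\ge U(h)\big)&\le(1+\varepsilon)\big(1-e^{-N_+(S)\mu_h}\big)+e^{-(1/2-\varepsilon)h},\\ \mathbb P\big(\mathcal E_m(S)\ge U(h)\big)&\ge(1-\varepsilon)\big(1-e^{-N_-(S)\mu_h}\big)-e^{-(1/2-\varepsilon)h}.\end{aligned}$$

**Remarks.**

- **Limit law.** Let $S_m$ be compact sets with $N_-(S_m)/N_+(S_m)\to1$, such as growing dilates of a convex body. Suppose that $L=\ln\operatorname{vol}(S_m-S_m)$ satisfies $L\to\infty$ and $L=o(m)$. Put
$$h_m=L+\frac{d-1}2\ln L+\ln\frac{\sqrt{\det\Sigma}}{2\pi^{(d+1)/2}},$$
and let $\lambda$ correspond to $h_m$. Then
$$\mathsf G_m:=m\lambda\big(\mathcal E_m(S_m)-U(h_m)\big)\Rightarrow\mathsf G,\qquad m\lambda\sim\frac{2\sqrt{mL}}\sigma.\tag{2}$$
The theorem also describes the tail. For fixed $c<2$, it gives the exceedance probability up to a factor $1+o(1)$ uniformly in $h_m\le h\le cL$. The next four remarks keep this setting.

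- **A closed-form bound.** For every $t\in\mathbb R$,
$$\limsup_{m\to\infty}\mathbb P\Big(\mathcal E_m(S_m)\ge\hat\sigma\sqrt{\frac{h_m+t}m}\Big)\le1-\exp(-e^{-t})\le e^{-t}.\tag{3}$$
If $\Lambda a^4<\infty$ and $L=o(\sqrt m)$, the probability converges to $1-\exp(-e^{-t})$.

- **Comparison with [16].** For dilates, $L\sim d\ln|S_m|$, so the leading constant $C_3\approx69.8$ of [16] becomes $1$. The dependence on the confidence level changes in order of magnitude. In [16], confidence $1-2e^{-t}$ costs at least $24\sqrt6\,\sigma\sqrt{t/m}$. By (2), the actual cost is $\sigma t/(2\sqrt{mL})$ to first order. Moreover, with
$$u_m=\mathbb EU(h_m)=\Lambda[a\psi'(\lambda a)],$$
we always have $\mathcal E_m(S_m)=u_m+o_p(m^{-1/2})$.

- **Phase transition.** Suppose that $\Lambda a^4<\infty$ and $L/\sqrt m\to c\in[0,\infty]$. Let $\mathsf N\sim N(0,\operatorname{Var}(a^2)/\sigma^4)$ be independent of $\mathsf G$. Then
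$$\begin{aligned}\frac{2\sqrt{mL}}\sigma\big(\mathcal E_m(S_m)-u_m\big)&\Rightarrow\mathsf G+c\,\mathsf N&&\text{if }c<\infty,\\ \frac{2m}{\sigma\sqrt L}\big(\mathcal E_m(S_m)-u_m\big)&\Rightarrow\mathsf N&&\text{if }c=\infty.\end{aligned}\tag{4}$$
When $c=0$, $u_m$ may be replaced by $\sigma\sqrt{h_m/m}$. The transition is specific to derivatives. For $\mathbf r=\mathbf 0$ the threshold is deterministic, and the fluctuations are Gumbel for all $L=o(m)$.

- **Heavy tails.** Let $d=1$ and take the Matérn spectral density, proportional to $(1+\omega^2)^{-\nu-1/2}$, with $r+1<\nu<2r$. Then $\Lambda a^4=\infty$, and the transition moves to $L\asymp m^{1-r/\nu}$. If $L=o(m^{1-r/\nu})$, then $m\lambda(\mathcal E_m(S_m)-u_m)\Rightarrow\mathsf G$. If $L/m^{1-r/\nu}\to\infty$, this variable is asymptotically normal with variance of order $m(L/m)^{\nu/r}$. Thus heavy tails bring the transition forward, while (2) is unaffected.

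- **Assumptions and scope.** (A1) is the condition $C_{\mathbf p,\mathbf q}<\infty$ of [16], and it is needed to define $\mu_h$. Both assumptions hold for all derivatives of the Gaussian and inverse multiquadric kernels, and for Matérn kernels with $\nu>|\mathbf r|+1$. (A2) is not assumed in [16]. It cannot simply be dropped, since for $\tilde k=\cos$ and $r=0$ the error vanishes identically. Under (A1) alone, our proof gives the upper bound $N_+(S)e^{-(1/2-\varepsilon)h}$ in the same range of $h$; see (21). Unlike the constants of [16], $\kappa$ is not explicit.

- **Difficulty.** The maximum is governed by events of probability about $e^{-L}$, where $L$ may be almost as large as $m$, and we need these probabilities with relative error $o(1)$. The summands may have no exponential moments. Subtracting $\psi(\lambda a_j)$ from each of them turns the error field into an approximate log-likelihood ratio, which permits a change of measure however heavy the tails are. A second obstacle is that distant points such as $z$ and $2z$ have dependent phases, so rational relations between points must be controlled.

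  Combining a change of measure with a local limit theorem follows [9]; see also [4]. The use of cubes separated by thin corridors comes from Gaussian extreme value theory [7, 11], where $\mu_h$ is the classical intensity of high peaks. That a random normalization can replace moment conditions is the principle of self-normalized limit theory [13].

## 4 PROOFS

We prove the theorem first, then its consequences and the Matérn example.

**Notations:** If the theorem failed, it would fail along a sequence of triples $(m,h,S)$ with $h\to\infty$ and $h/m\to0$. We work along such a sequence. For later use, we only require $m\Lambda\eta(\lambda a)=h+O(1)$.

Constants $C,c$ and $o(\cdot)$ terms may depend on $k$, $\mathbf r$ and fixed parameters, but not on points or cubes in $\mathbb R^d$. The symbol $O(h^{-\infty})$ means $O(h^{-A})$ for every $A$. Brackets $\langle\cdot\rangle$ denote the average over independent uniform angles. Put

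$$n=\lceil\sqrt{2h}\rceil,\qquad R=e^{\sqrt h},\qquad w=1+a^2(1+|\omega|^2),\qquad\chi=\min\{1,(2-|\omega|/\sqrt h)_+\}.$$

By (A1), $\Lambda w<\infty$.

The derivatives of $\psi$ are cumulants of a variable in $[-1,1]$. Together with the power series of $I_0$, this gives

$$0\le\psi\le\min(|t|,t^2/4),\quad|\psi'|\le\min(1,|t|),\quad0<\psi''\le1,\quad0\le\eta\le\min(|t|,t^2/2).$$

Also, $\psi$ and $\eta$ equal $t^2/4+O(t^4)$, and $\psi'(t)=t/2+O(|t|^3)$. By dominated convergence,

$$\lambda\to0,\qquad m\lambda^2\sigma^2\sim4h.\tag{5}$$

The function $\rho$ is a real characteristic function. If $|\rho(z)|=1$, then $|\rho(jz)|=1$ for all integers $j$. Hence (A2) implies $\sup_{|z|\ge\delta}|\rho(z)|<1$ for every $\delta>0$, and $\Sigma$ is positive definite.

The **proof of the theorem** has six steps.

1. We rewrite the event and show that the phases at generic points are nearly independent and uniform.
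2. We construct a change of measure at several generic points.
3. We describe the field near these points under the new measure.
4. We compute joint exceedance probabilities for generic cubes.
5. We bound them for arbitrary cubes.
6. We conclude by inclusion–exclusion.

**Step 1.** A *site* is a pair $x=(z,\vartheta)$ with $z\in\mathbb R^d$ and $\vartheta\in\{\pi|\mathbf r|/2,\ \pi|\mathbf r|/2+\pi\}$ modulo $2\pi$. Write $x+u=(z+u,\vartheta)$ and

$$\theta_x=\omega^Tz+\vartheta,\quad g_x=a\cos\theta_x,\quad\ell_x=\lambda(g_x-\Lambda g_x)-\psi(\lambda a),\quad W(x)=\sum_{j=1}^m\ell_x(\omega_j).$$

The two values of $\vartheta$ account for the two signs of the error, so

$$\mathcal E_m(S)\ge U(h)\iff W(z,\vartheta)\ge h\ \text{ for some }z\in S_\Delta\text{ and some }\vartheta.\tag{6}$$

The von Mises density $\tau(t,\theta)=e^{t\cos\theta-\psi(t)}$ satisfies

$$\langle\tau\rangle=1,\quad\langle\tau\cos(\theta+\phi)\rangle=\psi'(t)\cos\phi,\quad|\partial_\theta\tau|\le|t|\tau,\quad\tau\le1+2\pi|t|.\tag{7}$$

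The last bound follows from the first and third. Consequently, each partial derivative of $\tau$ is bounded by a polynomial in $|t|$.

Fix $J$. Call sites $x_1,\dots,x_J$ *generic* if $|\sum_il_iz_i|\ge R$ for every $l\in\mathbb Z^J\setminus\{0\}$ with $\max_i|l_i|\le R$. Call a function $F(\omega,\theta_1,\dots,\theta_J)$, periodic in the angles, *tame* if its supremum and Lipschitz constant on $\{|\omega|\le2\sqrt h\}$ are at most $h^B$ for a fixed $B$. Since $a$ is a polynomial, $\tau(\lambda a,\theta_i)$ is tame, and so are products of tame functions.

We claim that for generic sites, tame $F$ and $j\in\{1,2\}$,

$$\Lambda[\chi a^jF(\omega,\theta_{x_1},\dots,\theta_{x_J})]=\Lambda[\chi a^j\langle F\rangle]+O(h^{-\infty}).\tag{8}$$

First let $j=2$, and fix $A\ge1$. Extend $\chi F$ periodically in $\omega$ with period $h^A$. By (A1), this changes both integrals by $O(h^{B-2A})$. Then replace the periodic function by its Fejér mean of order $M=\lceil h^{4A}\rceil$ in all $d+J$ variables. The uniform error is $O(h^{B+A}M^{-1/2})=O(h^{B-A})$.

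The Fejér mean has polynomially many terms in $h$, each with coefficient at most $h^B$ in modulus. The terms with angular frequency $l=0$ form its angular average. After substituting $\theta_i=\theta_{x_i}$, a term with $l\ne0$ contributes at most $h^B\sigma^2|\rho(\sum_il_iz_i+v)|$, where $|v|\le CM\le R/2$. By (A2), this is $O(h^{-\infty})$. As $A$ is arbitrary, (8) follows.

For $j=1$, replace $a$ by $a^2\cdot a/(a^2+h^{-2A})$. The two differ by at most $h^{-A}$, and $a/(a^2+h^{-2A})$ is tame, so the case $j=2$ applies.

Since $\Lambda[|a|;|\omega|>\sqrt h]=o(h^{-1/2})$, (8) gives in particular

$$\Lambda g_{x_i}=o(h^{-1/2}).\tag{9}$$

**Step 2.** Define

$$y=\lambda|a||\omega|/\sqrt h,\qquad K=\{y\le1\},\qquad H=K^c\cup\{|\omega|>\sqrt h\}.$$

By (5), $y^2\le Cw/m$, and $H$ is eventually disjoint from any bounded set. Hence $\Lambda(K^c)=o(1/m)$, and the event $\mathcal K=\{\omega_j\in K\text{ for all }j\}$ has probability $1-o(1)$. Note that $\lambda|a|\le y$ wherever $\chi<1$.

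For generic sites, put $T=\prod_i\tau(\lambda a,\theta_{x_i})$ and $\Gamma=\sum_ig_{x_i}$. We allow $J=0$, with $T=1$ and $\Gamma=0$; this case does not use (A2). We first show that

$$\lim_{b\to\infty}\limsup\,\Lambda[(1+\chi T)w;|\omega|>b]=0.\tag{10}$$

Where $\lambda|a|\le1$, we have $T\le e^J$. Elsewhere, $w\le2a^2(1+|\omega|^2)$. Applying (8) to $F=(1+|\omega|^2)T\min\{1,(|\omega|-b+1)_+\}$ bounds that part of $\Lambda[\chi Tw;|\omega|>b]$ by $2\Lambda[w;|\omega|>b-1]+o(1)$. This proves (10). In particular, $\Lambda[(1+\chi T)w;H]\to0$.

Next, we have the pointwise bounds

$$\begin{aligned}|1_KT-1-\chi(T-1)|&\le Cy(1+\chi T)1_H,\\ |1_KT-1-\lambda\Gamma-\chi(T-1-\lambda\Gamma)|&\le Cy^2(1+\chi T)1_H.\end{aligned}\tag{11}$$

On $K$, the left sides vanish unless $\chi<1$. In that case $\lambda|a|\le y\le1$, and Taylor's formula applies. On $K^c$, the left sides are at most $1+Jy+\chi T$, and $y>1$.

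The integral form of Taylor's remainder shows that $(T-1)/(\lambda a)$ and $(T-1-\lambda\Gamma)/(\lambda a)^2$ are tame. The latter has angular average zero, so (8) gives $\Lambda[\chi(T-1-\lambda\Gamma)]=\lambda^2O(h^{-\infty})=o(1/m)$. By (9), $\lambda\Lambda\Gamma=o(m^{-1/2})$. Integrating the second line of (11) therefore gives

$$Z:=\Lambda[T;K]=1+\lambda\Lambda\Gamma+o(1/m)=e^{\lambda\Lambda\Gamma}\big(1+o(1/m)\big)=1+o(m^{-1/2}).$$

Let $d\Lambda^*=Z^{-1}1_KT\,d\Lambda$, and let $\mathbb P^*$ make the $\omega_j$ i.i.d. with law $\Lambda^*$. Since $\exp(\sum_i\ell_{x_i})=Te^{-\lambda\Lambda\Gamma}$, uniformly over events $\mathcal A$,

$$\mathbb P(\mathcal A\cap\mathcal K)=(1+o(1))\,\mathbb E^*\big[e^{-\sum_iW(x_i)};\mathcal A\big].\tag{12}$$

The same holds with fewer than $m$ samples. Since $1_KT\le e^J(1+\chi T)$, (10) shows that $w$ is asymptotically uniformly integrable under $\Lambda^*$.

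If $|f|\le C\sqrt w$, the first line of (11) and the estimate on $Z$ give $(\Lambda^*-\Lambda)f=\Lambda[\chi(T-1)f]+o(m^{-1/2})$. Suppose also that $f$ is $a$ times a tame function. Then $(T-1)f$ is $\lambda a^2$ times a tame function, and (8) yields

$$(\Lambda^*-\Lambda)f=\Lambda[\chi\langle(T-1)f\rangle]+o(m^{-1/2}).\tag{13}$$

**Step 3.** Put $Y_x(s)=W(x+s/n)-W(x)$ and

$$X_i=W(x_i)-h,\qquad Y_i=Y_{x_i},\qquad\xi_i=\nabla Y_i(0)-\mathbb E^*\nabla Y_i(0).$$

*Means.* Apply (13) to $g_{x_i}$, to $\psi(\lambda a)/\lambda$ and to $(g_{x_i+u}-g_{x_i})/|u|$. By (7), the angular averages in (13) are respectively $a\psi'(\lambda a)$, $0$ and $-a\psi'(\lambda a)(1-\cos\omega^Tu)/|u|$. Also, $\Lambda[(1-\chi)a\psi'(\lambda a)]=o(\lambda/h)$. Therefore

$$\mathbb E^*X_i=m\Lambda\eta(\lambda a)-h+o(\sqrt h)=o(\sqrt h),$$
$$\mathbb E^*Y_i(s)=-m\lambda\,\Lambda\big[\chi a\psi'(\lambda a)\big(1-\cos(\omega^Ts/n)\big)\big]+o(1)|s|.$$

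The last integrand is nonnegative. For large fixed $b$, we have $\Lambda[a^2(1-\cos\omega^Tu);|\omega|\le b]\ge c|u|^2$ for $|u|\le\sqrt d$. Near $u=0$ this follows from the positive definiteness of $\Sigma$, and elsewhere from $\rho(u)<1$. With (5) and dominated convergence, we obtain

$$\mathbb E^*Y_i(s)\to-\tfrac12s^T\Sigma s\ \text{ locally uniformly},\qquad\mathbb E^*Y_i(s)\le-c|s|^2\ \text{ for }1\le|s|\le n\sqrt d.\tag{14}$$

When $J=0$, the estimate preceding (13) gives $\mathbb E^*Y_x(s)=o(1)|s|$ at every site $x$.

*Fluctuations.* We use symmetrization and contraction [8, Lemma 6.3 and Theorem 4.12] in the following form. Let $f_j(s)=\varphi_j(v_j^Ts)$, where the pairs $(\varphi_j,v_j)$ are independent and each $\varphi_j$ is 1-Lipschitz with $\varphi_j(0)=0$. For convex increasing $\Phi$ and independent random signs $\epsilon_j$,

$$\mathbb E\,\Phi\Big(\sup_{|s|\le b}\Big|\sum_j\big(f_j(s)-\mathbb Ef_j(s)\big)\Big|\Big)\le\mathbb E\,\Phi\Big(4b\Big|\sum_j\epsilon_jv_j\Big|\Big).$$

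The summands of $Y_x$ have this form with $v_j=\lambda a_j\omega_j/n$. Under $\mathbb P^*$, $|v_j|\le1$ and $m\mathbb E^*|v_1|^2\le C$. Applying $\cosh(\beta v)\le1+v^2\cosh\beta$, valid for $|v|\le1$, in each coordinate gives, for all $\beta,b>0$,

$$\mathbb E^*\exp\Big(\frac\beta b\sup_{|s|\le b}|Y_x(s)-\mathbb E^*Y_x(s)|\Big)\le C_\beta.\tag{15}$$

After subtracting the linear term from each summand, we may multiply $v_j$ by $\min(2,b|\omega_j|/n)$. Taking $\Phi(t)=t$ and using uniform integrability, we get, for fixed $b$,

$$\mathbb E^*\sup_{|s|\le b}|Y_i(s)-\mathbb E^*Y_i(s)-\xi_i^Ts|\to0.\tag{16}$$

Both bounds also hold for sums over any fixed subset of the samples.

*Local limit theorem.* Let $J\ge1$. The vector $V=(\ell_{x_i}/\lambda,\ -a\omega\sin\theta_{x_i})_{i\le J}$ satisfies $|V|^2\le Cw$. On bounded sets, $d\Lambda^*/d\Lambda\to1$ and $\ell_{x_i}/\lambda-g_{x_i}\to0$ uniformly. By (10) and (8), the covariance of $V$ under $\Lambda^*$ therefore tends to the block diagonal matrix with $J$ blocks $\frac{\sigma^2}2\operatorname{diag}(1,\Sigma)$.

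Let $\phi(t,v)=\mathbb E^*e^{it^TX+iv^T\xi}$. For bounded $(t,v)$, each summand $V$ is tested at a frequency of size $O(\lambda)\to0$. Uniform integrability allows a second-order expansion of its centered characteristic function. With (5) and $\mathbb E^*X=o(\sqrt h)$, this gives

$$\phi(t/\sqrt h,v)\to e^{-|t|^2-\frac12\sum_iv_i^T\Sigma v_i},\qquad|\phi(t,v)|\le Ce^{-ch|t|^2}\ \text{ for bounded }(t,v).$$

We now use the classical Fourier argument [2, Chapter 10]. Take a strictly positive integrable $f_0$ on $\mathbb R^J$ with compactly supported Fourier transform. Fourier inversion and dominated convergence give

$$(4\pi h)^{J/2}\,\mathbb E^*\big[f_0(X)e^{it^TX+iv^T\xi}\big]\to e^{-\frac12\sum_iv_i^T\Sigma v_i}\int f_0(u)e^{it^Tu}du.$$

By Lévy's continuity theorem,

$$(4\pi h)^{J/2}\,\mathbb P^*\big((X,\xi)\in E\big)\to\big(\mathrm{Leb}\otimes N(0,\Sigma)^{\otimes J}\big)(E)\tag{17}$$

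for every Borel set $E$ with null boundary and bounded projection onto the $X$ coordinates.

Applied to translates of $f_0$, the inversion formula also shows that a sum of between $m/5$ and $m$ of the vectors $(\ell_{x_i}(\omega_j))_{i\le J}$ lies in any given unit cube with $\mathbb P^*$-probability at most $Ch^{-J/2}$. Split the sample into two halves. Suppose that $\Psi\le\Psi'+\Psi''$, where $\Psi'$ and $\Psi''$ depend on one half each. Conditioning on one half at a time gives, for every unit cube $I\subset\mathbb R^J$,

$$\mathbb P^*(X\in I,\Psi\ge t)\le Ch^{-J/2}\big[\mathbb P^*(\Psi'\ge t/2)+\mathbb P^*(\Psi''\ge t/2)\big].\tag{18}$$

**Step 4.** A *block* is a lattice cube together with a value of $\vartheta$. It consists of $n^d$ closed *cells* of side $1/n$. The *corner* of a cell is its coordinatewise smallest site. For a set $D$ of sites, write $W(D)=\max_{x\in D}W(x)$.

*An upper bound for cells.* Let cells $D_i$ have generic corners $x_i$, and let $l\in\mathbb Z^J$. If $X\in l+[0,1)^J$ and $W(D_i)\ge h$ for all $i$, then $\max_i\max_{[0,1]^d}Y_i\ge\max_i(-l_i)_+-1$. By (14), (15) and (18), this has $\mathbb P^*$-probability at most $Ch^{-J/2}\exp(-2J\max_i(-l_i)_+)$. Hence

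$$\mathbb E^*\big[e^{-\sum_iX_i};X\in l+[0,1)^J,\ W(D_i)\ge h\ \forall i\big]\le Ch^{-J/2}e^{-\sum_i|l_i|}.\tag{19}$$

Summing over $l$ and using (12) gives $\mathbb P(\mathcal K,\ W(D_i)\ge h\ \forall i)\le Ch^{-J/2}e^{-Jh}$.

*Removing the truncation for one cell.* Let $J=1$, with cell $D$ and corner $x$. The preceding argument works at any level $u\in\mathbb R$ and for $m'\in[m/2,m]$ samples, all required to lie in $K$. It gives the bound $Ch^{-1/2}e^{-u}$. For $m'<m/2$, (12) and $\mathbb E^*\exp(\max_{[0,1]^d}Y_x)\le C$ give the bound $Ce^{-u}$.

Put $b_D=\Lambda[\max_{x'\in D}e^{\ell_{x'}};K^c]$. Conditioning on the $j$ samples outside $K$, we get

$$\mathbb P(\mathcal K^c,W(D)\ge h)\le Ce^{-h}\sum_{j\ge1}\frac{(mb_D)^j}{j!}\big(h^{-1/2}+1_{j>m/2}\big).$$

We claim that $mb_D\to0$. Eventually $e^{\ell_{x'}}\le2\tau(\lambda a,\theta_{x'})$. On $K^c\cap\{\chi<1\}$, this is at most $2+4\pi y\le Cy^2$, which contributes $o(1/m)$. On the rest of $K^c$, (7) gives

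$$\max_{x'\in D}\tau(\lambda a,\theta_{x'})\le T+Cy\tilde T,\qquad\tilde T=\tfrac12\int_{-1}^1\tau\big(\lambda a,\theta_x+v\sqrt d\,|\omega|/n\big)dv.$$

The function $\tilde T$ is tame, has angular average $1$, and is at most $e$ where $\lambda|a|\le1$. So (10) holds for $\tilde T$ too, and this contribution is at most $C\Lambda[\chi y^2(T+\tilde T);H]=o(1/m)$. The claim follows. Consequently,

$$\mathbb P(\mathcal K^c,W(D)\ge h)=o(h^{-1/2}e^{-h}),\qquad\mathbb P(W(D)\ge h)\le Ch^{-1/2}e^{-h}.$$

*The sharp estimate.* Fix small $\delta,\gamma>0$. For a block $Q$, let $Q^\circ$ be the union of its cells at distance at least $\delta$ from its boundary. Define

$$\Psi_0=\sum_j\lambda|a_j|1_{\lambda|a_j|>1},\qquad\Omega=\mathcal K\cap\{\Psi_0\le\gamma h\}.$$

Under both $\mathbb P$ and $\mathbb P^*$, the mean of $\Psi_0$ is $o(h)$, by (5) and the uniform integrability of $a^2$. In particular, $\mathbb P(\Omega)\to1$.

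Call blocks $Q_1,\dots,Q_J$ generic if every choice of one site from each is generic. For such blocks we claim that

$$\mathbb P\big(\Omega,\ W(Q_i^\circ)\ge h\ \forall i\big)=(1+o(1))\big[(1-2\delta)^d\mu_h\big]^J.\tag{20}$$

Partition the event according to the cells $D_i\subset Q_i^\circ$ that contain the maxima, breaking ties in a fixed order. Each piece $\mathcal B$ has probability $O(h^{-J/2}e^{-Jh})$. We may thus ignore the vanishing fraction of pieces in which some $D_i$ is within $n^{-1/2}$ of the boundary of $Q_i^\circ$. For the others, (12) at the corners of the $D_i$ gives

$$\mathbb P(\mathcal B)=(1+o(1))\,e^{-Jh}\,\mathbb E^*[e^{-\sum_iX_i};\mathcal B].$$

We make three restrictions in this expectation. Each costs an arbitrarily small multiple of $h^{-J/2}$.

- By (19), we may restrict $X$ to a large fixed cube.
- We may then assume that $Y_i(s)<0$ for $b\le|s|\le n\sqrt d$, with $b$ large and fixed. Indeed, by (14) and (15), the sum over half of the sample reaches $0$ on a shell $2^jb\le|s|\le2^{j+1}b$ of this region with probability at most $Ce^{-c2^jb}$. Sum over $j\ge0$ and apply (18).
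- For any fixed $\epsilon>0$, (14), (16) and (18) allow us to assume that $\Psi_0\le\gamma h$ and that $|Y_i(s)-\xi_i^Ts+\frac12s^T\Sigma s|\le\epsilon$ for $|s|\le b$.

Since $Y_i(0)=0$, the maxima now lie in $|s|<b$. There $Y_i$ is uniformly close to a strongly concave quadratic. Up to margins $O(\sqrt\epsilon)$, the event $\mathcal B$ is therefore

$$\Sigma^{-1}\xi_i\in[0,1]^d\quad\text{and}\quad X_i+\tfrac12\xi_i^T\Sigma^{-1}\xi_i\ge0\qquad(i\le J).$$

Apply (17), let $\epsilon\to0$, and remove the other two restrictions. With $\xi\sim N(0,\Sigma)$, we get

$$(4\pi h)^{J/2}\,\mathbb E^*[e^{-\sum_iX_i};\mathcal B]\to\Big(\mathbb E\big[e^{\frac12\xi^T\Sigma^{-1}\xi};\xi\in\Sigma[0,1]^d\big]\Big)^J=\Big(\frac{\sqrt{\det\Sigma}}{(2\pi)^{d/2}}\Big)^J.$$

Each $Q_i^\circ$ has $(1+o(1))(1-2\delta)^d(2h)^{d/2}$ cells, which gives (20).

The same proof applies with $\mathcal K$ in place of $\Omega$. For $J=1$, the bound on $\mathcal K^c$ above then shows that $\Omega$ can be omitted from (20).

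**Step 5.** Now no genericity is assumed. For a cell $D$ with corner $x$, put

$$\operatorname{osc}(D)=\max_{x'\in D}\sum_j1_K(\omega_j)(\ell_{x'}-\ell_x)(\omega_j).$$

Condition on the set of indices with $\omega_j\in K$, and use Step 3 with $J=0$. This gives $\mathbb P(\operatorname{osc}(D)\ge\gamma h)\le C_Ae^{-Ah}$ for every $A$.

*One block.* Let $\ell^+$ equal $\ell_x$ on $K$ and $\max_{x'\in D}\ell_{x'}$ on $K^c$. Then $W(D)\le\operatorname{osc}(D)+\sum_j\ell^+(\omega_j)$. By Taylor's formula and (7),

$$\tau(t,\theta)^{1/2}\le1+\tfrac12t\cos\theta+Ct^2\min(1,|t|),$$

so $\Lambda e^{\ell_x/2}\le1+o(\lambda^2)$. By the Cauchy–Schwarz inequality, $\Lambda[e^{\ell^+/2};K^c]\le C\Lambda[1+\lambda|a|;K^c]=o(\lambda^2)$. Markov's inequality now gives

$$\mathbb P\Big(\sum_j\ell^+(\omega_j)\ge(1-\gamma)h\Big)\le e^{-(1-\gamma)h/2+o(h)}.$$

Sum over the cells. Since $\gamma$ is arbitrary, every block satisfies

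$$\mathbb P(W(Q)\ge h)\le e^{-h/2+o(h)}.\tag{21}$$

This bound uses only (A1).

*Several blocks.* For sites $x_i=(z_i,\vartheta_i)$, put

$$c_{ij}=\frac{2\Lambda[g_{x_i}g_{x_j}]}{\sigma^2}=\rho(z_i-z_j)\cos(\vartheta_i-\vartheta_j)+\rho(z_i+z_j)\cos(\vartheta_i+\vartheta_j).$$

Let $\ell'_x=1_{\lambda|a|\le1}(\lambda g_x-\psi(\lambda a))-\lambda\Lambda g_x$. On $\Omega$, we have $W(x)\le\sum_j\ell'_x(\omega_j)+\gamma h$. For $\beta_i\in[0,1]$, a second-order expansion in $t=\lambda a$, with remainder $O(t^2\min(1,|t|))$, gives

$$m\ln\Lambda e^{\sum_i\beta_i\ell'_{x_i}}\le h\Big(\sum_{i,j}\beta_i\beta_jc_{ij}-\sum_i\beta_i+o(1)\Big).$$

If $\Omega$ holds, $W(D_i)\ge h$ and $\operatorname{osc}(D_i)<\gamma h$, then $\sum_j\ell'_{x_i}(\omega_j)\ge(1-2\gamma)h$ at the corner $x_i$. Markov's inequality and a union bound over cells give

$$\mathbb P\big(\Omega,\ W(Q_i^\circ)\ge h\ \forall i\le J\big)\le\exp\Big\{h\Big(\sup_{x_i\in Q_i^\circ}\sum_{i,j}\beta_i\beta_jc_{ij}-2\sum_i\beta_i+2J\gamma+o(1)\Big)\Big\}.\tag{22}$$

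**Step 6.** The families of cubes counted by $N_-$ and $N_+$ are symmetric about the origin. By (6) and monotonicity, it suffices to treat the maximum of $W$ over a symmetric family of $N_0$ lattice cubes. Since $g_{(-z,\vartheta)}=g_{(z,-\vartheta)}$, we may keep only the cubes in the half-space where the first coordinate is nonnegative. With both values of $\vartheta$, these form $N_0$ blocks.

At most $e^{O(\sqrt h)}$ blocks are within distance $R$ of the origin. By (21), removing them changes the exceedance probability by at most $e^{-h/2+o(h)}$. It changes $1-e^{-N_0\mu_h}$ by at most $e^{-h+o(h)}$. Each of the $N$ remaining blocks is generic on its own. It remains to show that, for these blocks,

$$\mathbb P\Big(\max_QW(Q)\ge h\Big)=(1+o(1))(1-e^{-N\mu_h}).\tag{23}$$

Passing to a subsequence, assume that $N\mu_h\to\alpha\in[0,\infty]$. The case $\alpha=\infty$ follows from the finite cases by taking subfamilies, so let $\alpha<\infty$.

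Let $\mathcal N$ count the blocks with $W(Q^\circ)\ge h$. We compute its factorial moments on $\Omega$ up to a fixed order $J_0\ge2$. Choose $\rho_*\in[0,1)$ that bounds $-\rho$ everywhere and bounds $|\rho|$ on $\{|z|\ge2\delta\}$. Put $c_*=(1-\rho_*)/(1+\rho_*)$ and $\gamma=c_*/(8J_0)$.

Consider a nongeneric tuple of $J$ distinct blocks, where $2\le J\le J_0$. Join two of its blocks if they contain points with $\min(|z-z'|,|z+z'|)\le R$. Let $j$ be the number of connected components. We have $c_{ii}=1+o(1)$, and the coefficients $c_{ii'}$ between different components are $o(1)$.

- Suppose that $j=J$. There are at most $N^{J-1}e^{O(\sqrt h)}$ nongeneric tuples in all. Indeed, once a violating vector $l$ and all blocks except one with $l_i\ne0$ are chosen, the last block lies in a ball of radius $O(R)$. By (22) with all $\beta_i=1$, each such tuple has probability at most $e^{-(J-c_*/4+o(1))h}$.

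- Suppose that $j<J$. There are at most $N^je^{O(\sqrt h)}$ such tuples. Keep one block from each component, and a second block from one component. Let $z,z'$ be points of the two sets $Q^\circ$ in this pair. At least one of $|z\pm z'|$ is $\ge R$, and $|z+z'|\ge2\delta$. Moreover, either $|z-z'|\ge2\delta$, or the two blocks share a cube and $\cos(\vartheta-\vartheta')=-1$. The coefficient of the pair is thus at most $\rho_*+o(1)$. Apply (22) with $\beta_i=1/(1+\rho_*)$ on the pair and $\beta_i=1$ elsewhere. Since $2/(1+\rho_*)=1+c_*$, the probability is at most $e^{-(j+3c_*/4+o(1))h}$.

Since $Ne^{-h}\le CN\mu_h=O(1)$, the nongeneric tuples contribute $o(N\mu_h)$ in total. Together with (20), this gives

$$\mathbb E[\mathcal N(\mathcal N-1)\cdots(\mathcal N-J+1);\Omega]=\big[(1-2\delta)^dN\mu_h\big]^J+o(N\mu_h),\qquad1\le J\le J_0.\tag{24}$$

If $\alpha>0$, apply Bonferroni's inequalities, use $\mathbb P(\Omega)\to1$, and then let $J_0\to\infty$. This yields $\mathbb P(\mathcal N\ge1)\to1-e^{-(1-2\delta)^d\alpha}$.

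If $\alpha=0$, then $\mathbb P(\mathcal N\ge1)=(1+o(1))(1-2\delta)^dN\mu_h$. The lower bound follows from (24) with $J=1,2$. The upper bound follows from a union bound and (20) without $\Omega$.

Finally, by the one-cell bound of Step 4, the cells outside the sets $Q^\circ$ contribute at most $C(\delta+1/n)N\mu_h$, with $C$ independent of $\delta$. Letting $\delta\to0$ proves (23), and hence the theorem. ∎

We turn to the **proof of the consequences**.

*Limit law.* Apply the proof above at level $h=h_m+t$, with the $\lambda$ that belongs to $h_m$. This is permitted because $m\Lambda\eta(\lambda a)=h+O(1)$. The event $\{\max W\ge h\}$ is then $\{\mathsf G_m\ge t\}$, and $N_\pm(S_m)\mu_h\to e^{-t}$. This proves (2).

*Closed-form bound.* With the same $h$ and $\lambda$, put $f(v)=v\big(h+\sum_j\psi(a_j/v)\big)$ for $v>0$. This function is convex, with $f'(v)=h-\sum_j\eta(a_j/v)$. Since $\psi(u)\le u^2/4$, we have $\inf f\le\hat\sigma\sqrt{mh}$.

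Let $\lambda_\pm=\lambda(1\pm h^{-1/2})$. As $\frac{d}{d\lambda}\Lambda\eta(\lambda a)\sim\lambda\sigma^2/2$,

$$\mathbb Ef'(1/\lambda_\pm)=\mp(2+o(1))\sqrt h,\qquad\mathbb Ef'(1/\lambda)=O(1).$$

All three variances are $o(m\lambda^2)=o(h)$, because $\eta(u)^2/u^2$ is bounded and tends to $0$ as $u\to0$. With probability tending to one, $f$ is therefore minimized in $[1/\lambda_+,1/\lambda_-]$. On this event, convexity gives

$$\lambda\big(f(1/\lambda)-\inf f\big)\le Ch^{-1/2}|f'(1/\lambda)|=o_p(1).$$

The event in (3) thus implies $\mathsf G_m\ge t-o_p(1)$, and (3) follows from (2).

*Deterministic centering.* By (1),

$$m\lambda\big(\mathcal E_m(S_m)-u_m\big)=\mathsf G_m+\mathsf R_m,\qquad\mathsf R_m=m(\Lambda_m-\Lambda)\psi(\lambda a).\tag{25}$$

As for $\eta$ above, $\operatorname{Var}\mathsf R_m=o(m\lambda^2)$. Hence $\mathcal E_m(S_m)-u_m=o_p(m^{-1/2})$.

Now let $\Lambda a^4<\infty$. Then $\psi(\lambda a)/\lambda^2\to a^2/4$ in $L^2(\Lambda)$, so

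$$\mathsf R_m=\frac L{\sqrt m}\Big(\frac{\sqrt m\,(\Lambda_m-\Lambda)a^2}{\sigma^2}+o_p(1)\Big).$$

To prove (4), it remains to show that $\mathsf G_m$ and $\sqrt m(\Lambda_m-\Lambda)a^2$ are asymptotically independent. By approximation in $L^2(\Lambda)$, we may replace the latter by $\zeta=\sqrt m(\Lambda_m-\Lambda)(a\varphi)$, where $\varphi(\omega)$ is a fixed compactly supported Lipschitz function.

By (13), $\mathbb E^*\zeta\to0$. By (8), $a\varphi$ is asymptotically uncorrelated under $\Lambda^*$ with the vector $V$ of Step 3, and its variance tends to its variance under $\Lambda$. Appending $a\varphi$ to $V$ therefore adds to (17) an independent coordinate with law $N(0,\operatorname{Var}_\Lambda(a\varphi))$.

Let $F$ be the distribution function of this law, and let $u$ be a continuity point of $F$. Intersecting $\Omega$ with $\{\zeta\le u\}$ multiplies the main terms of (20) and (24) by $F(u)$, and leaves all upper bounds valid. Since also $\mathbb P(\zeta\le u)\to F(u)$, Step 6 gives $\mathbb P(\mathsf G_m<t,\ \zeta\le u)\to\exp(-e^{-t})F(u)$. This proves (4).

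Finally, the expansions of $\eta$ and $\psi'$ give $u_m=\sigma\sqrt{h_m/m}+O(\lambda^3)$. If $L=o(\sqrt m)$, then $m\lambda^4\to0$ and $h_m(\hat\sigma/\sigma-1)=o_p(1)$. This justifies the simpler centering in (4). It also shows that

$$m\lambda\big(\hat\sigma\sqrt{(h_m+t)/m}-u_m\big)=t+o_p(1),$$

which gives the limit stated after (3). ∎

For the **Matérn example**, substitute $\omega=\lambda^{-1/r}v$. For $\nu/r<b<2\nu/r$, monotone convergence gives

$$\lambda^{-2\nu/r}\,\Lambda[\psi(\lambda a)^b]\to c_\nu\int_{\mathbb R}\psi(v^r)^b\,|v|^{-2\nu-1}dv\in(0,\infty),$$

where $c_\nu$ normalizes the spectral density. This applies to $b=2$ and to some $b>2$. Since $(\Lambda\psi(\lambda a))^2=O(\lambda^4)=o(\lambda^{2\nu/r})$, we get

$$s_m^2:=\operatorname{Var}\mathsf R_m\asymp m\lambda^{2\nu/r}\asymp m(L/m)^{\nu/r}.$$

If $L=o(m^{1-r/\nu})$, then $s_m\to0$, and (25) converges in distribution to $\mathsf G$. If $L/m^{1-r/\nu}\to\infty$, then $s_m\to\infty$ and Lyapunov's ratio is $O(s_m^{2-b})\to0$. In that case (25), divided by $s_m$, converges in distribution to $N(0,1)$. ∎
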